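# A SHORT TERMINATION PROOF FOR A SAFEGUARDED $H_\infty$ ACTIVE SET SOLVER WITH NON-REDUNDANT ACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the finite termination theorem of Jiang, Zhang, Yuan and Teo for an active set solver for constrained $H_\infty$ min-max control. As in their work, each maximization is assumed strictly concave and the optimal active constraints non-redundant. The linear independence constraint qualification may fail. The proof uses one inequality for directional derivatives, the symmetry of the KKT matrix, and a finite cover of the search segment by closed intervals. It needs no constraint transformations, Riccati equations, second-order conditions or classification of neighbouring critical regions. An example shows that the published solver can stall when two constraints become active together, so we add a safeguard that acts only when one of its steps is undefined. The safeguarded solver reaches the global solution in finitely many iterations, and so does every run of the published solver whose steps are all defined.

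*2020 Mathematics Subject Classification.* Primary: 93B45, 93B36; Secondary: 90C31.

*Key words and phrases.* Min-max control, active set method, degeneracy, finite termination.

## 1. Introduction

The feedback solution of a constrained $H_\infty$ optimal control problem is piecewise affine under suitable conditions [12], but it can have too many pieces to store. One alternative is to start from a state where the solution is known and track the active constraints along a segment ending at the measured state. This approach was introduced for nominal model predictive control in [8]. Buerger, Cannon and Kouvaritakis developed it for min-max problems, first with input constraints [6] and then with state constraints [5, 7].

State constraints can violate the linear independence constraint qualification (LICQ). The treatment in [5, 7] adds compatibility conditions and lets one constraint change at a time; see [11, Remarks 1 and 6]. Jiang, Zhang, Yuan and Teo [11] allow degeneracy of higher degree, provided that the active constraints are non-redundant. Their main result [11, Theorem 3.9] states that their solver stops at the optimal active set after finitely many iterations. It rests on two families of constraint transformations, a Riccati parametrization of the solutions and multipliers, and a seven-part lemma on neighbouring critical regions.

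Tracking active sets along a segment is classical in parametric quadratic programming [4], where ties are known to need separate treatment [1]. Bemporad and Tatarenko [2] recently proved finite termination for strongly monotone linear-quadratic games without ties. Our last step, that a convex region is crossed only once, is the standard one in this literature. The difficulty in the present problem, where monotonicity is not assumed, is to show that the search can always continue and that the Karush-Kuhn-Tucker (KKT) points it follows solve the feedback problem.

We settle both points under strict concavity and non-redundancy of the optimal active sets on the search segment. First, one inequality for directional derivatives yields both the necessity and the sufficiency of the KKT conditions. Second, the symmetry of the KKT matrix shows that every optimal solution on the segment comes from a nonsingular linear system. Finally, these systems cover the segment by finitely many closed intervals, so one of them continues past any breakpoint. The argument does not distinguish degenerate from non-degenerate points.

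The statement in [11] needs one correction. Its line search can be undefined after a tie, even when the LICQ holds, and we supply a safeguard for such cases. Our theorem covers the safeguarded solver and every well-defined run of the original one.

Section 2 states the problem and the assumptions, and Section 3 contains the proof. Section 4 discusses the cost of an iteration, Section 5 shows why a safeguard is needed, and Section 6 concludes.

## 2. Problem formulation

Consider the system

$$\hat x_{t+1}=Ax_t+B^uu_t,\qquad x_{t+1}=\hat x_{t+1}+B^ww_t,\qquad t=0,\dots,N-1. \tag{1}$$

The sets $\mathcal U=\{u:Fu\le f\}$, $\mathcal W=\{w:Gw\le g\}$ and $\mathcal X_f\subseteq\mathcal X$ are polytopes with the origin in their interiors. Put $\mathcal X_N=\mathcal X_f$ and

$$\hat{\mathcal X}_t\triangleq\{\hat x:\hat x+B^w\mathcal W\subseteq\mathcal X_{t+1}\}=\{\hat x:E_t\hat x\le e_t\},$$

$$\mathcal X_t\triangleq\{x\in\mathcal X:Ax+B^uu\in\hat{\mathcal X}_t\text{ for some }u\in\mathcal U\}.$$

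Let $Q\succeq0$, $P\succeq0$, $R\succ0$ and $\gamma>0$, and write $\ell(x,u)=\frac12(x^TQx+u^TRu)$. Starting from $V_N(x)=\frac12x^TPx$, the min-max problem is the recursion

$$\phi_t(\hat x,w)\triangleq V_{t+1}(\hat x+B^ww)-\tfrac12\gamma^2\|w\|^2, \tag{2a}$$

$$\hat V_t(\hat x)\triangleq\max_{w\in\mathcal W}\phi_t(\hat x,w),\qquad \hat x\in\hat{\mathcal X}_t, \tag{2b}$$

$$V_t(x)\triangleq\min\{\ell(x,u)+\hat V_t(Ax+B^uu):u\in\mathcal U,\ Ax+B^uu\in\hat{\mathcal X}_t\}. \tag{2c}$$

We set $V_t(x)=+\infty$ when (2c) is infeasible. On $\mathcal X_t$, the function $V_t$ is the value function $J_t^*$ of [11].

**Assumption 1.** For each $t$, the function $\phi_t(\hat x,\cdot)$ is strictly concave on $\mathcal W$ whenever $\hat x=Ax+B^uu\in\hat{\mathcal X}_t$ with $u\in\mathcal U$.

This is the concavity part of [11, Assumption 1].

Pointwise maximization and partial minimization preserve convexity, so $\hat V_t$ and $V_t$ are convex. The minimizer in (2c) is unique because $R\succ0$, and the ensuing maximizer is unique by Assumption 1.

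We use two standard continuity facts. The solution set of a system of linear inequalities is Lipschitz in the right-hand side wherever it is nonempty [10]. Optimizing a continuous function over a continuously varying nonempty compact set gives a continuous value, and a continuous optimizer when that is unique [3]. By backward induction, the value functions and optimizers in (2) are therefore continuous on their domains (cf. [12]). Write

$$z=(u_0,w_0,\dots,u_{N-1},w_{N-1}),$$

and let $z^*(x)$ be the sequence generated by the optimizers from $x_0=x$. Then $z^*$ is continuous on $\mathcal X_0$.

By (1), all states are linear functions of $(x,z)$. The constraints of stage $t$ are the rows of

$$Fu_t\le f,\qquad E_t\hat x_{t+1}\le e_t,\qquad Gw_t\le g. \tag{3}$$

List the rows of all stages as affine inequalities $c_i(x,z)\le0$, and put

$$\mathcal A(x,z)\triangleq\{i:c_i(x,z)=0\},\qquad \mathcal A^*(x)\triangleq\mathcal A(x,z^*(x)).$$

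**Definition 2.1.** An index set $\mathcal A$ is *non-degenerate* if the gradients $\nabla_zc_i$, $i\in\mathcal A$, are linearly independent. Its *degeneracy degree* is $|\mathcal A|$ minus their rank. It is *non-redundant* if the full gradients $\nabla_{(x,z)}c_i$, $i\in\mathcal A$, are linearly independent.

For active sets, this notion of non-redundancy agrees with [11, Definition 3.4]. There, invertible row operations split the active equations into rows that are independent in $z$ and rows $\hat c+\hat Cx=0$, and $[\hat c,\hat C]$ is required to have full row rank. Since the equations are consistent, this holds exactly when $\hat C$ has full row rank.

Let $\bar x\in\mathcal X_0$ be the measured state, and let $x^{(0)}\in\mathcal X_0$ be a state where the solution is known. The search segment

$$x(s)\triangleq x^{(0)}+s(\bar x-x^{(0)}),\qquad 0\le s\le1,$$

lies in the convex set $\mathcal X_0$. Non-redundancy is assumed in [11, Section 3.3]. We need it only along this segment.

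**Assumption 2.** The set $\mathcal A^*(x(s))$ is non-redundant for $0\le s\le1$.

## 3. Solution procedure

Let $\sigma_i=-1$ for the disturbance rows in (3), and $\sigma_i=1$ for the other rows. Let $m$ collect the multipliers $\mu_t,\nu_t,\eta_t$ of the three groups in (3). Define the cost and the Lagrangian from stage $t$ onward by

$$\Phi_t\triangleq\sum_{j=t}^{N-1}\Big(\ell(x_j,u_j)-\tfrac12\gamma^2\|w_j\|^2\Big)+V_N(x_N),\qquad L_t\triangleq\Phi_t+\sum_{i\text{ of stage}\,\ge t}\sigma_im_ic_i.$$

We call $(z,m)$ a *KKT pair* at $x$, and $m$ a *multiplier* for $z$, if

$$\nabla_zL_0=0,\qquad c\le0,\qquad m\ge0,\qquad m^Tc=0. \tag{4}$$

Regard $L_{t+1}$ as a function of $x_{t+1}$ and the decisions from stage $t+1$ onward, and put $\lambda_t=\nabla_{x_{t+1}}L_{t+1}$. The chain rule gives

$$\lambda_{N-1}=Px_N,\qquad \lambda_{t-1}=Qx_t+A^T\hat\lambda_t,\qquad\text{where }\hat\lambda_t\triangleq\lambda_t+E_t^T\nu_t, \tag{5a}$$

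and the equation $\nabla_zL_0=0$ reads

$$Ru_t+F^T\mu_t+(B^u)^T\hat\lambda_t=0,\qquad (B^w)^T\lambda_t-\gamma^2w_t=G^T\eta_t. \tag{5b}$$

### 3.1. Optimality conditions

A *variation* is a direction $(\delta x,\delta z)$, and the prefix $\delta$ denotes the derivative of a quantity in that direction. For a convex function $V$, we write $V'(x;v)$ for the one-sided directional derivative. It is positively homogeneous in $v$, and subadditive on directions where it is less than $+\infty$.

We say that $(x,z)$ is *optimal from stage $t$* if it satisfies all the constraints and $u_j,w_j$ are the optimizers in (2) for every $j\ge t$.

**Lemma 3.1.** *Let Assumption 1 hold, and let $(x,z)$ be optimal from stage $t$. If a variation satisfies $\sigma_i\,\delta c_i\le0$ for every active constraint of stage at least $t$, then*

$$V_t'(x_t;\delta x_t)\le\delta\Phi_t. \tag{6}$$

*Proof.* Equality holds for $t=N$. Suppose the lemma holds for $t+1$, and put $a=\delta\hat x_{t+1}$. For small $\varepsilon>0$, the sign conditions give

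$$u_t+\varepsilon\,\delta u_t\in\mathcal U,\qquad \hat x_{t+1}+\varepsilon a\in\hat{\mathcal X}_t,\qquad w_t-\varepsilon\,\delta w_t\in\mathcal W.$$

By the first two inclusions and (2c),

$$V_t'(x_t;\delta x_t)\le\delta\ell(x_t,u_t)+\hat V_t'(\hat x_{t+1};a). \tag{7}$$

We bound the last term by Danskin's argument [9]. Let $w^\varepsilon$ be the maximizer at $\hat x_{t+1}+\varepsilon a$, and put $y^\varepsilon=\hat x_{t+1}+B^ww^\varepsilon$, so that $y^\varepsilon\to x_{t+1}$. For small $0<\varepsilon\le\tau$, (2b) and convexity give

$$\frac{\hat V_t(\hat x_{t+1}+\varepsilon a)-\hat V_t(\hat x_{t+1})}{\varepsilon}\le\frac{V_{t+1}(y^\varepsilon+\varepsilon a)-V_{t+1}(y^\varepsilon)}{\varepsilon}\le\frac{V_{t+1}(y^\varepsilon+\tau a)-V_{t+1}(y^\varepsilon)}{\tau}.$$

All arguments of $V_{t+1}$ lie in $\mathcal X_{t+1}$, where it is continuous. Letting $\varepsilon\to0$ and then $\tau\to0$ gives the first inequality in

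$$\begin{aligned}\hat V_t'(\hat x_{t+1};a)&\le V_{t+1}'(x_{t+1};a)\\&\le V_{t+1}'(x_{t+1};\delta x_{t+1})+V_{t+1}'(x_{t+1};-B^w\delta w_t)\\&\le\delta\Phi_{t+1}-\gamma^2w_t^T\delta w_t.\end{aligned}$$

The second is subadditivity. The third uses the induction hypothesis and the fact that $-\delta w_t$ is a feasible direction at the maximizer $w_t$. Substitution in (7) proves (6). $\square$

**Lemma 3.2.** *Let Assumption 1 hold, and let $x\in\mathcal X_0$.*

1. *The sequence $z^*(x)$ has a multiplier.*
2. *If $(z,m)$ is a KKT pair at $x$ and $\mathcal A(x,z)$ is non-redundant, then $z=z^*(x)$.*

*Proof.* 1) Apply (6) with $t=0$ and $\delta x=0$. It gives $\delta\Phi_0\ge0$ whenever $\sigma_i\,\delta c_i\le0$ for all $i\in\mathcal A^*(x)$. By Farkas' lemma, $-\nabla_z\Phi_0$ is a nonnegative combination of the vectors $\sigma_i\nabla_zc_i$, $i\in\mathcal A^*(x)$. This is (4).

2) We show by backward induction that $(x,z)$ is optimal from stage $t$ and that $\lambda_{t-1}$ is a subgradient of $V_t$ at $x_t$. This is clear for $t=N$. Assume it for $t+1$, so that

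$$p(v)\triangleq V_{t+1}'(x_{t+1};v)-\lambda_t^Tv\ge0\quad\text{for all }v.$$

*The maximization.* Let $\mathcal T$ be the cone of feasible directions of $\mathcal W$ at $w_t$. By non-redundancy, there is a variation with $\delta c_i=-1$ on the active disturbance rows of stage $t$ and $\delta c_i=0$ on all other active rows. Put $a=\delta\hat x_{t+1}$. Then $\delta w_t$ is interior to $\mathcal T$, and for small $\varepsilon$ of either sign,

$$u_t+\varepsilon\,\delta u_t\in\mathcal U,\qquad \hat x_{t+1}+\varepsilon a\in\hat{\mathcal X}_t.$$

Hence $p(-a)$ is finite, and so is $h(b)\triangleq p(a+B^wb)$ for $b\in\mathcal T$. Up to an affine function of $b$, the function $h$ equals

$$\lim_{\varepsilon\downarrow0}\frac{\phi_t(\hat x_{t+1}+\varepsilon a,\,w_t+\varepsilon b)-\phi_t(\hat x_{t+1},w_t)}{\varepsilon},$$

so it is concave on $\mathcal T$ by Assumption 1.

The variation keeps all later active constraints tight, so (4) gives $\delta\Phi_{t+1}=\delta L_{t+1}=\lambda_t^T\delta x_{t+1}$. By Lemma 3.1, $h(\delta w_t)=p(\delta x_{t+1})=0$. A nonnegative concave function that vanishes at an interior point vanishes identically. Thus, for $b\in\mathcal T$ and every $\kappa>0$,

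$$0\le\kappa\,p(B^wb)\le h(\kappa b)+p(-a)=p(-a),$$

which forces $p(B^wb)=0$. By (5b), the derivative of $\phi_t(\hat x_{t+1},\cdot)$ at $w_t$ along any $b\in\mathcal T$ is therefore $\eta_t^TGb\le0$. By concavity, $w_t$ is the maximizer.

*The minimization.* Take any $(x',u')$ with $u'\in\mathcal U$ and $\hat x'=Ax'+B^uu'\in\hat{\mathcal X}_t$. The subgradient inequality for $\lambda_t$, together with $\nu_t^TE_t(\hat x'-\hat x_{t+1})\le0$, gives

$$\hat V_t(\hat x')\ge\phi_t(\hat x',w_t)\ge\hat V_t(\hat x_{t+1})+\hat\lambda_t^T(\hat x'-\hat x_{t+1}).$$

Add the tangent inequality for $\ell$, and use (5) and $\mu_t^TF(u'-u_t)\le0$. We obtain

$$\ell(x',u')+\hat V_t(\hat x')\ge\ell(x_t,u_t)+\hat V_t(\hat x_{t+1})+\lambda_{t-1}^T(x'-x_t).$$

Taking $x'=x_t$ shows that $u_t$ is the minimizer. Minimizing over $u'$ then shows that $\lambda_{t-1}$ is a subgradient of $V_t$ at $x_t$. $\square$

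### 3.2. Regular sets

For an index set $\mathcal B$, consider the linear equations

$$\nabla_zL_0=0,\qquad \sigma_ic_i=0\quad(i\in\mathcal B), \tag{8}$$

with $m_i=0$ for $i\notin\mathcal B$. In the unknowns $z$ and $(m_i)_{i\in\mathcal B}$, they have the symmetric matrix

$$K_{\mathcal B}=\begin{bmatrix}\nabla_z^2\Phi_0&C_{\mathcal B}^T\\ C_{\mathcal B}&0\end{bmatrix},$$

where $C_{\mathcal B}$ has the rows $\sigma_i(\nabla_zc_i)^T$, $i\in\mathcal B$.

Call $\mathcal B$ *regular* if $K_{\mathcal B}$ is nonsingular. A regular set is non-degenerate, and the solution $(z^{\mathcal B}(x),m^{\mathcal B}(x))$ of (8) is affine in $x$. This solution is a KKT pair exactly when

$$c_i(x,z^{\mathcal B}(x))\le0\quad(i\notin\mathcal B),\qquad m_i^{\mathcal B}(x)\ge0\quad(i\in\mathcal B). \tag{9}$$

The next proof combines Carathéodory's minimal support argument with a classical property of symmetric matrices.

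**Lemma 3.3.** *Let Assumption 1 hold, let $x\in\mathcal X_0$, and suppose $\mathcal A=\mathcal A^*(x)$ is non-redundant. Then some regular set $\mathcal B$ satisfies (9) and $z^{\mathcal B}(x)=z^*(x)$.*

*Proof.* By Lemma 3.2, we can choose a multiplier $m$ for $z^*(x)$ with minimal support $\mathcal S\subseteq\mathcal A$. We claim that the columns of $K_{\mathcal A}$ belonging to $z$ and $\mathcal S$ are independent.

Suppose $K_{\mathcal A}(\delta z,\delta m)=0$ with $\delta m$ supported in $\mathcal S$. For small $|\varepsilon|$, the pair $(z^*(x)+\varepsilon\,\delta z,\ m+\varepsilon\,\delta m)$ is a KKT pair with active set $\mathcal A$. Lemma 3.2 gives $\delta z=0$. If $\delta m\ne0$, moving $m$ along $\delta m$ or $-\delta m$ until an entry first vanishes gives a multiplier with smaller support. Hence $\delta m=0$, which proves the claim.

Extend these columns to a basis of the column space of $K_{\mathcal A}$, indexed by $z$ and a set $\mathcal B$ with $\mathcal S\subseteq\mathcal B\subseteq\mathcal A$. By symmetry, the corresponding rows span the row space. Thus a null vector of $K_{\mathcal B}$, padded with zeros, is a null vector of $K_{\mathcal A}$, and it is zero because the chosen columns are independent. So $\mathcal B$ is regular, and the KKT pair $(z^*(x),m)$ is its solution of (8). $\square$

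### 3.3. Active set solver

For a regular set $\mathcal B$, let

$$I(\mathcal B)\triangleq\{s\in[0,1]:x(s)\text{ satisfies (9)}\}.$$

This is a closed interval, possibly empty. At a current point $(s,z)$, call $\mathcal B$ *acceptable* if it is regular and

$$z^{\mathcal B}(x(s))=z,\qquad s\in I(\mathcal B),\qquad s<\max I(\mathcal B).$$

An acceptable set is necessarily contained in $\mathcal A(x(s),z)$. Let $\mathcal Z(\mathcal A)$ denote the polyhedron of multipliers for $z$ at $x(s)$ that are supported in $\mathcal A$. All arithmetic is taken to be exact.

**Algorithm 1.**

1. Set $s\leftarrow0$ and $z\leftarrow z^*(x^{(0)})$. Take a set $\mathcal A\subseteq\mathcal A^*(x^{(0)})$ that contains the support of a multiplier.
2. If $\mathcal A$ is non-degenerate, set $\mathcal B\leftarrow\mathcal A$. Otherwise, look for a vertex of $\mathcal Z(\mathcal A)$ whose support is non-degenerate and has not been used in Step 4, and let $\mathcal B$ be that support.
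3. *(Safeguard.)* If Step 2 did not produce an acceptable set, test the subsets of $\mathcal A(x(s),z)$ in any order, and let $\mathcal B$ be the first acceptable one.
4. *(Line search.)* Set $s\leftarrow\max I(\mathcal B)$ and $z\leftarrow z^{\mathcal B}(x(s))$. If $s=1$, return $z$ and $\mathcal A(\bar x,z)$.
5. Form $\mathcal A$ from $\mathcal B$ by adding the constraints that have become active and deleting the members of $\mathcal B$ with zero multiplier. Go to Step 2.

Without Step 3, this is [11, Algorithm 1] in the present notation, and we call it the *original solver*. In [11], (8) is solved by Riccati elimination, (9) appears as condition (22), and $\mathcal Z(\mathcal A)$ is written in affine coordinates $\zeta_{-1|k}$. An iteration of the original solver is defined only if Step 2 finds a set, the elimination determines a unique solution of (8), and the line search admits a positive step.

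**Theorem 3.4.** *Let $x^{(0)},\bar x\in\mathcal X_0$, and let Assumptions 1 and 2 hold.*

1. *For any choices in Steps 1–3, Algorithm 1 is well defined, uses no set twice in Step 4, and returns $z^*(\bar x)$ and $\mathcal A^*(\bar x)$ after finitely many iterations.*
2. *The original solver agrees with Algorithm 1 as long as its iterations are defined. Unless it meets an undefined iteration, it therefore stops at the same solution after finitely many iterations.*

*Proof.* 1) For a regular set $\mathcal B$, consider the points $s\in I(\mathcal B)$ where $z^{\mathcal B}(x(s))=z^*(x(s))$. They form a closed set, by continuity. They also form an open subset of $I(\mathcal B)$. Indeed, near such a point $s$, the active set of $z^{\mathcal B}$ is contained in the non-redundant set $\mathcal A^*(x(s))$, so Lemma 3.2 applies. Hence $z^{\mathcal B}$ is optimal on all of $I(\mathcal B)$ or on none of it.

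Let $\Omega$ be the finite family of regular sets for which $I(\mathcal B)$ is nonempty and $z^{\mathcal B}$ is optimal on it. By Lemma 3.3,

$$[0,1]=\bigcup_{\mathcal B\in\Omega}I(\mathcal B). \tag{10}$$

Suppose $s<1$ and $z=z^*(x(s))$, as is true initially. One of the finitely many closed intervals in (10) contains a sequence decreasing strictly to $s$. It then contains $s$ as well, so its set is acceptable and Step 3 succeeds.

Conversely, every acceptable set is optimal at $s$ and so belongs to $\Omega$. Step 4 therefore preserves $z=z^*(x(s))$. It also increases $s$ to the right endpoint of $I(\mathcal B)$, after which $\mathcal B$ is never acceptable again. Thus $s=1$ is reached in at most $|\Omega|$ iterations.

2) Steps 1, 2 and 5 produce only sets that lie between the support of some current multiplier $m$ and $\mathcal A(x(s),z)$. For such a set $\mathcal B$, the KKT pair $(z,m)$ solves (8). If the original iteration is defined, this solution is unique and the step is positive. Then $\mathcal B$ is acceptable, and Step 3 does nothing. $\square$

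The last set $\mathcal B$, which is the set returned in [11], differs from the full set $\mathcal A^*(\bar x)$ at most by constraints with $m_i^{\mathcal B}(\bar x)=0$.

The properties of vertex exploration now follow from the theorem. The next result also shows that the safeguard is idle at breakpoints without ties.

**Corollary 3.5.** *Under Assumptions 1 and 2, suppose the line search with $\mathcal B$ ends at $s<1$. Let $\mathcal A^*=\mathcal A^*(x(s))$ have degeneracy degree $d$. If $d>0$, suppose that every vertex of $\mathcal Z(\mathcal A^*)$ has exactly $|\mathcal A^*|-d$ positive entries.*

1. *If $d>0$, the support of some vertex of $\mathcal Z(\mathcal A^*)$ is acceptable.*
2. *If only one inequality in (9) is tight at $x(s)$, then Steps 5 and 2 produce an acceptable set.*

*Proof.* By Theorem 3.4 there is an acceptable set $\mathcal B'\ne\mathcal B$. Let $m$ and $m'$ be the multipliers given by $\mathcal B$ and $\mathcal B'$ at $x(s)$. Both are vertices of $\mathcal Z(\mathcal A^*)$, since their supports are non-degenerate. Also $|\mathcal B'|\le|\mathcal A^*|-d$. For $d>0$ this forces $\mathcal B'=\operatorname{supp}m'$, proving 1).

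In case 2), $\mathcal A^*$ consists of $\operatorname{supp}m$ and one further index, so $d\le1$. If $d=0$, then $m'=m$. The sets $\mathcal B$ and $\mathcal B'$ are then $\operatorname{supp}m$ and $\mathcal A^*$ in some order, and Step 5 passes from one to the other. If $d=1$, then $\mathcal B=\operatorname{supp}m$ and Step 5 gives $\mathcal A^*$. The polyhedron $\mathcal Z(\mathcal A^*)$ has dimension at most one, so its only vertices are $m$ and $m'$, and Step 2 selects $\mathcal B'$. $\square$

**Remark 1.** The terminal conditions in [11, Assumptions 2 and 3] were not used above. Their role is to ensure that $\mathcal X_N\subseteq\mathcal X_{N-1}$ and $V_{N-1}\le V_N$ on $\mathcal X_N$. By the usual monotonicity argument for (2), they give $\mathcal X_{t+1}\subseteq\mathcal X_t$ and $0\le V_t\le V_{t+1}$ on $\mathcal X_{t+1}$; cf. [5, 12]. Then $V_t(0)=0$ and $z^*(0)=0$, which justifies the cold start $x^{(0)}=0$, $\mathcal A=\emptyset$. Moreover, under the optimal control $u$ at $x\in\mathcal X_0$ and any $w\in\mathcal W$, the successor $x^+$ lies in $\mathcal X_1\subseteq\mathcal X_0$ and satisfies

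$$V_0(x^+)\le V_1(x^+)\le V_0(x)-\ell(x,u)+\tfrac12\gamma^2\|w\|^2.$$

Summing over time gives the $l_2$ gain bound recalled in [11, Theorem 3.10].

## 4. Computational complexity

Let $n$ be the sum of the state, control and disturbance dimensions. Under Assumption 2, a set tested by Algorithm 1 contains at most $n$ constraints of each stage.

If the states and costates are kept as unknowns, then (1), (5) and the equations $c_i=0$, $i\in\mathcal B$, form a square system of order $O(nN)$ and bandwidth $O(n)$. Eliminating the states and costates gives (8), so this system is nonsingular exactly when $\mathcal B$ is regular. Banded Gaussian elimination with partial pivoting, as used for optimal control in [13], decides regularity and solves the system in $O(n^3N)$ operations.

Computing $I(\mathcal B)$ takes one further pass through the constraints. For fixed dimensions and a bounded number of constraints per stage, each tested set therefore costs $O(N)$ operations, as in [11]. We claim no polynomial bound on the number of iterations or on the number of candidates examined in Steps 2 and 3.

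## 5. Numerical example

The following example shows that Step 3 cannot be omitted from part 1) of Theorem 3.4. Take $N=1$, a scalar state, a control $u=(u^1,u^2)$, and

$$A=1,\quad B^u=[-1\ \ 0],\quad B^w=0,\quad Q=\tfrac12,\quad R=I_2,\quad P=\gamma=1.$$

Let $\mathcal X=[-3,3]$, $\mathcal X_f=[-2,2]$, $\mathcal W=[-1,1]$ and

$$\mathcal U=\{u:u^1+u^2\le1,\ \ u^1+2u^2\le1,\ \ \|u\|_\infty\le2\}.$$

Here $P$ solves the algebraic Riccati equation, and the unconstrained law $u=(x/2,0)$ is admissible on $\mathcal X_f$ and leaves it invariant. We have $\mathcal X_0=[-3,3]$. The optimal control is $(x/2,0)$ for $x\le2$ and

$$u=\Big(\frac{x+1}{3},\ \frac{2-x}{3}\Big)\qquad\text{for }2\le x\le3.$$

Assumptions 1–3 of [11] and its second-order conditions hold, and every optimal active set satisfies the LICQ.

Start from $x^{(0)}=0$ with $\bar x=3$. The first line search ends at $x=2$, where the first two constraints of $\mathcal U$ become active together. The original solver adds both. This set is non-degenerate, so no vertex exploration takes place. Equations (8) give $u=(1,0)$ with multipliers

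$$2(x-2)\qquad\text{and}\qquad 2-x.$$

The second is negative for every $x>2$, so the line search [11, (38)] maximizes over an empty set. Allowing a zero step does not help, because the update then alternately deletes and adds both constraints.

Step 3 selects the first constraint alone, whose multiplier is $(x-2)/3$. The next line search reaches $\bar x$.

## 6. Conclusion

Under strict concavity and non-redundancy, finitely many nonsingular KKT systems describe the min-max solution on closed intervals that cover the search segment. This gives finite termination at the global solution for the safeguarded solver, and for every well-defined run of the solver of [11], without any analysis of neighbouring critical regions. Non-redundancy enters the proof through the sufficiency of the KKT conditions. Redundant active sets are not treated here.
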